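\documentclass[english]{scrartcl}

\usepackage{fullpage}
\usepackage{amstext,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Fitting a Gaussian to a log-concave distribution takes $d^{5/2}$ evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An unnormalized Gaussian density on $\R^d$ is determined by
$(d+1)(d+2)/2$ of its values, and variational sampling recovers it from
that many. We ask how many evaluations are needed when the target is
merely log-concave and the fit must be nearly as good as the best
Gaussian one. Given a rough initial approximation, the answer is
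$d^{5/2}$ up to logarithmic factors. We give an algorithm that attains
the optimal variational Kullback-Leibler divergence, up to a factor
$1+\varepsilon$ and an additive $\varepsilon$, from
$\tilde O(d^{5/2}/\varepsilon^2)$ exact evaluations. It assumes neither
differentiability nor strong log-concavity. Conversely, every adaptive
randomized method that achieves a constant factor, for either direction
of the divergence, needs $\Omega(d^{5/2}/\log^2 d)$ evaluations. The
main tool is an estimator of the mean Hessian of a nonsmooth convex
function that costs about as much as one gradient and has a worst-case
variance $d$ times smaller than the usual estimator, up to logarithms.
\end{abstract}

\section{Introduction}

Much of approximate inference consists in replacing an unnormalized
density $p:\R^d\to\R_+$, which can be evaluated but not integrated, with
a Gaussian distribution. The quality of the replacement is usually
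measured by a Kullback-Leibler (KL) divergence. When evaluations of $p$
dominate the cost, the basic question is how many of them a good fit
requires.

One approach is to draw samples from $p$ and match moments. For a nearly
isotropic log-concave target, Markov chain methods spend about $d^{5/2}$
evaluations on the first sample \cite{KV} and about $d^3$ on a
covariance estimate that is correct within a constant factor \cite{KZ}.
These bounds do not improve when the target is close to Gaussian.

Another approach is to fit the Gaussian directly, by the Laplace method
\cite{TK} or by variational inference \cite{OA}. The usual complexity
bounds for the latter assume a smooth target and depend polynomially on
a smoothness constant or a condition number \cite{Lambert,Domke,Kim}.
Park, Jang and Chen \cite{PJC} showed that, without further assumptions,
a nearly linear dependence on the condition number cannot be avoided.

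Variational sampling (VS), due to Roche \cite{Roche}, combines the two
approaches. It evaluates $p$ at points drawn from a rough initial
approximation, called the window, and minimizes an empirical KL
divergence. VS is exact on Gaussian targets as soon as it has
$n=(d+1)(d+2)/2$ points. Roche proved a central limit theorem whose
variance vanishes with the misfit of the best Gaussian, and reported
good results on log-concave posteriors with sample sizes chosen as
multiples of $n$. This suggests that exactness might be {\em stable}:
about $n$ evaluations might always give a fit within a constant factor
of the best one.

Known lower bounds do not decide this question. Nearly quadratic bounds
hold for volume computation \cite{RV} and for convex minimization from
exact values \cite{Kerger,ZZQL}. Liu, Peng, Stepin and Tang \cite{LPST}
recently proved a nearly cubic bound for isotropic rounding, by hiding
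the centroid of a convex body. That bound concerns absolute accuracy,
whereas the misfit of the best Gaussian may be of order $d$.

This paper shows that exactness is not stable, and determines the price
of stability. With $O(n)$ evaluations, every method can be worse than
the best Gaussian by a factor of nearly $\sqrt d$. For the variational
divergence, a constant factor is attainable with $d^{5/2}$ evaluations
and no fewer, up to logarithms. The exponent has an informal
explanation. If the misfit is $\Delta$, regression on function values
costs about $d^2\Delta$ evaluations, while measuring the curvature of
$\log p$ one kink at a time costs about $d^3/\Delta$. The two costs meet
at $\Delta=\sqrt d$. Most of the work lies in making the second strategy
succeed on nonsmooth convex functions, whose kinks may accumulate at all
scales, and in proving that no third strategy does better.

\section{Gaussian fitting from evaluations}
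\label{sec:setting}

Let $p=e^{-f}$ with $f:\R^d\to\R$ convex and $Z=\int p<\infty$, and put
$\bar p=p/Z$. An algorithm may query the exact value of $f$ at points
that it chooses adaptively and at random. Throughout, $g$, $g'$ and $z$
denote independent standard Gaussian vectors, $\|\cdot\|$ is the
Frobenius norm, and $D(a\|b)=\int(a\log(a/b)-a+b)$.

We choose coordinates in which the window is $\gamma=N(0,I)$. For a
fixed $\kappa\ge5$, let $\mathcal P$ be the class of targets such that
\begin{equation}
\label{eq:class}
D(\gamma\|\bar p)\le\kappa d,
\qquad
\E f(x+g)\le f(x)+\kappa d\quad\text{for all }x\in\R^d .
\end{equation}
The first condition allows the overlap between window and target to be
exponentially small. The second says that blurring by the window changes
the log-density by $O(d)$, as it does for $\gamma$ itself. It holds if
$\tr\nabla^2f\le2\kappa d$, or if $f$ is $1$-Lipschitz for some norm
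whose Gaussian mean is at most $\kappa d$. It puts no pointwise bound on
the curvature, from above or below.

The candidate fits are $q_\theta=N(m,A^2)$, where $\theta=(m,A)$ ranges
over
\[
\Theta=\big\{(m,A):\ |m|\le\sqrt d,\ \tfrac12I\preceq A\preceq2I\big\}.
\]
We write $F(\theta)=D(q_\theta\|\bar p)$ and
$F_\star=F(\theta_\star)=\min_\Theta F$. Constants $c,C$ depend only on
$\kappa$ and may change from line to line, and $d$ is assumed to be
large.

\begin{theorem}
\label{thm:upper}
Let $1/d\le\varepsilon\le1$. There is an algorithm that makes at most
$\varepsilon^{-2}d^{5/2}(\log d)^C$ evaluations and, for every
$p\in\mathcal P$, returns $\hat\theta\in\Theta$ such that, with
probability at least $0.98$,
\[
F(\hat\theta)\le(1+\varepsilon)F_\star+\varepsilon .
\]
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $d^2\le N\le d^3$. Consider any algorithm that makes $N$ evaluations
and returns a Gaussian distribution $\hat q$. There are $p\in\mathcal P$
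and $\theta\in\Theta$ such that
\[
\max\{D(q_\theta\|\bar p),\,D(\bar p\|q_\theta)\}\le C\sqrt d\log d,
\]
while, with probability at least $0.9$,
\[
\min\{D(\hat q\|\bar p),\,D(\bar p\|\hat q)\}
\ge\frac{c\,d^3}{N\log d}-C\sqrt d\log d .
\]
\end{theorem}

Thus any fixed approximation factor requires $N=\Omega(d^{5/2}/\log^2d)$.
This applies to the divergence minimized in variational inference, for
which Theorem~\ref{thm:upper} matches it, and to the inclusive
divergence minimized by VS. Theorem~\ref{thm:upper} is proved in
Sections~\ref{sec:curvature} and~\ref{sec:minimization}, and
Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\subsection{Tail estimates}

We write $a\lesssim b$ for $a\le(\log d)^Cb$. Fix
$K=\lceil C_0\log d\rceil$. A quantity is {\em negligible} if it is at
most $d^C2^{-cK}$, with $c$ and $C$ independent of $C_0$. We take $C_0$
so large that every negligible quantity below is smaller than $d^{-20}$.

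\begin{lemma}
\label{lem:dilation}
Let $w$ be even and convex with $w(0)=0$. Let $a$ be a median of
$w(Kz)$, $\bar w=\E w(Kz)$ and $\eta=2^{1-K/8}$. Then
\[
a\le2\bar w,\qquad \Pr(w(4z)>a)\le\eta,\qquad
\E[w(4z);\,w(4z)>a]\le3\eta\bar w .
\]
\end{lemma}

\begin{proof}
The first bound is Markov's inequality. For a symmetric convex set $S$
and $t\ge1$, the inequality of Lov\'asz, Simonovits and Gu\'edon
\cite{LS,Guedon} states that $1-\gamma(tS)\le(1-\gamma(S))^{(t+1)/2}$.
With $t=K/4$ it gives $\Pr(w(4z)>y)\le\eta\,\Pr(w(Kz)>y)$ for all
$y\ge a$. Take $y=a$, and then integrate over $y\ge a$.
\end{proof}

For a convex function $u$, put $u^*(x)=\max\{u(x),u(-x)\}-u(0)$. This
function is even and convex, and $|u(x)-u(0)|\le u^*(x)$. We shall use
the growth condition
\begin{equation}
\label{eq:growth}
\E u^*(tg)\le Bt^2\quad\text{for all }t\ge1,
\qquad\text{where } d\le B\le d^3 .
\end{equation}
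Conditioning on one coordinate gives $\E u^*(|x|g)\ge u^*(x)/4$. Hence
(\ref{eq:growth}) implies $u^*(x)\le4B(1+|x|^2)$ and
$|\nabla u(x)|\le CB(1+|x|)$. By the Cauchy-Schwarz inequality, events
of negligible probability therefore contribute negligibly to the moments
of $u(g)-u(0)$ and $\nabla u(g)$. By Lemma~\ref{lem:dilation}, outside
such an event,
\begin{equation}
\label{eq:radial}
g\cdot\nabla u(tg)\le u(3g)-u(2g)\le2u^*(3g)\lesssim B
\qquad(0<t\le2).
\end{equation}

\begin{lemma}
\label{lem:growth}
For $p\in\mathcal P$ we have $F\le Cd^2$ on $\Theta$, and
$u(x)=f(m+Ax)$ satisfies (\ref{eq:growth}) with $B=C(d+F(\theta))$.
\end{lemma}

\begin{proof}
Let $u_e$ and $u_o$ be the even and odd parts of $u-u(0)$. Iterating
(\ref{eq:class}) and using Jensen's inequality gives
$\E u_e(tg)\le\lceil4t^2\rceil\kappa d$. If $\xi$ is a subgradient of
$u$ at $0$, then $|u_o(x)-\xi\cdot x|\le u_e(x)$, and so
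$u^*(x)\le2u_e(x)+|\xi\cdot x|$.

The function $h(x)=\log(q_\theta/\bar p)(m+Ax)$ has odd part $u_o$.
Since $\E e^{-h(g)}=1$ and $\E h(g)=F(\theta)$, we have
$\E|u_o(g)|\le\E|h(g)|\le F(\theta)+2$. Therefore
$|\xi|\le C(d+F(\theta))$, which bounds $\E u^*(tg)$ as claimed. At
$\theta=(0,I)$ this yields $|f(x)-f(0)|\le Cd(1+|x|^2)$, and hence
$F\le Cd^2$ on $\Theta$.
\end{proof}

\section{Monte Carlo estimation of curvature}
\label{sec:curvature}

The gradient of $F$ with respect to $A$ is given by a mean Hessian,
$\E[\nabla u(g)g^\top]$. The obvious estimator $\nabla u(g)g^\top$ costs
$d$ evaluations, and its second moment can be of order $dB^2$. In this
section we remove the factor $d$.

A positive semidefinite matrix of unit trace lies within distance
$k^{-1/2}$ of a matrix of rank $k$. This is the observation behind
Hutch++ \cite{Hutch}, and we combine it with a randomized telescoping
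sum \cite{RG} over $k$. The difficulty is that $\nabla u$ need not be
approximately linear at any prescribed scale. We measure the failure by
an increment of a bounded potential, and then choose a scale at which
the increment is small, in the spirit of quantitative differentiation
\cite{Cheeger}.

\subsection{A multilevel sketch}

Let $P_tw(x)=\E w(x+\sqrt t\,g)$ and let $W_t$ be a standard Brownian
motion. For a convex function $w$ of polynomial growth,
\[
M_t(w)=\nabla^2P_{1-t}w(W_t),\qquad0\le t<1,
\]
is a martingale of positive semidefinite matrices, with
$M_0(w)=\E[\nabla w(g)g^\top]$. On such matrices define
$\Phi(M)=\|M\|^2/\tr M$, with $\Phi(0)=0$. This function is convex,
homogeneous of degree one and $(2+\sqrt d)$-Lipschitz, and it satisfies
$\Phi(M)\le\tr M$. Put
\[
t_1=1-d^{-2},\qquad J(w)=\E\Phi(M_{t_1}(w))-\Phi(M_0(w))\ge0 .
\]

A {\em probe} is a pair $(z,v)$, where $z$ is standard Gaussian and $v$
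is the forward difference gradient of $w$ at $z$ with step $2^{-K}$, as
in \cite{LSV}. Let $j_*=\lceil\log_2d\rceil$. Given independent probes
$(z_i,v_i)$ and $(z_i',v_i')$, let $\Pi_j$ be the orthogonal projection
on the span of $v_1,\dots,v_{2^j}$ for $0\le j<j_*$. Put $\Pi_{-1}=0$,
$\Pi_{j_*}=I$ and
\[
\Xi_j=\sym\Big[(\Pi_j-\Pi_{j-1})\Big(2^{-j}\sum_{i\le2^j}v_i'z_i'^\top\Big)
(\Pi_j+\Pi_{j-1})\Big],
\]
where $\sym$ denotes the symmetric part. The {\em sketch} draws
$j\in\{0,\dots,j_*\}$ with probability $\nu_j\propto2^{-j}$ and returns
$\Xi=\Xi_j/\nu_j$. Its expected cost is $O(d\log d)$ evaluations of $w$.

\begin{lemma}
\label{lem:sketch}
Let $w$ be even, convex and $1$-Lipschitz for a seminorm whose Gaussian
mean is at most $\Lambda$. Then $\|\E\Xi-M_0(w)\|$ is at most a
negligible multiple of $\Lambda$, and
\[
\E\|\Xi\|^2\lesssim\Lambda^2+d\Lambda J(w).
\]
\end{lemma}

\begin{proof}
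The hypothesis gives $|\nabla w|\le2\Lambda$. Each coordinate of $v$
lies between the values of the corresponding partial derivative at the
two ends of the step. The expectations of these two values differ by at
most $2\Lambda2^{-K}$. Hence $\E|v-\nabla w(z)|^2$ is a negligible
multiple of $\Lambda^2$. For symmetric $M$,
\[
\sym[(\Pi_j-\Pi_{j-1})M(\Pi_j+\Pi_{j-1})]=\Pi_jM\Pi_j-\Pi_{j-1}M\Pi_{j-1}.
\]
Summing over $j$ proves the claim on the mean.

{\em Structure of a probe.} Let $T_t=\tr M_t$. Gaussian integration by
parts gives $T_t\le\Lambda/\sqrt{1-t}$. We may assume $T_0>0$, and we
put $R=M_0/T_0$. Take $z=W_1$. Since $w$ is even,
$\nabla w(z)=\int_0^1M_t\,dW_t$. Write
\[
v=R\zeta+e,\qquad\zeta=\int_0^{t_1}T_t\,dW_t .
\]
Expanding the square and using the martingale property, we get for
$t\le t_1$
\[
\E\frac{\|M_t-T_tR\|^2}{T_t}=\E\Phi(M_t)-\Phi(M_0)\le J(w).
\]
For $t>t_1$ we use $\E\|M_t\|^2\le\E T_t^2\le\Lambda^2/\sqrt{1-t}$. The
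It\^o isometry then yields
\begin{equation}
\label{eq:residual}
\E|e|^2\le C\Lambda J(w)+C\Lambda^2/d .
\end{equation}
Moreover $\int_0^{t_1}T_t^2\,dt\le2\Lambda^2\log d$, so $\zeta$ is a
sub-Gaussian vector with this variance proxy. Let $Q_l$ be the
projection that removes the $l$ leading eigenvectors of $R$. Since
$\tr R=1$, we have $\|Q_lR\|^2\le1/(l+1)$. For $k\le2d$ independent
probes, a union bound therefore gives
\begin{equation}
\label{eq:max}
\E X_k\lesssim\Lambda^2,\qquad
X_k=\max_{i\le k,\ l\le d}(l+1)|Q_lR\zeta_i|^2 .
\end{equation}

{\em Distance to the span.} Let $\delta_i$ be the distance from $v_i$ to
the span of the other $k-1$ vectors, and relabel so that
$\delta_1\ge\dots\ge\delta_k$. Fix $n$ with $\delta_n>0$, and let
$V=[v_1,\dots,v_n]$ and $l=\lfloor n/2\rfloor$. There is a matrix $V_*$,
with columns of norms $1/\delta_i$, such that $V_*^\top V=I_n$. The
matrix $V_*^\top Q_lV$ differs from $I_n$ by a matrix of rank at most
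$l$, so its nuclear norm is at least $n/2$. That norm is also at most
$\|V_*\|\,\|Q_lV\|\le\sqrt n\,\|Q_lV\|/\delta_n$. It follows that
\[
n\delta_n^2\le4\|Q_lV\|^2\le16X_k+8\sum_{i\le k}|e_i|^2 .
\]
Divide by $n$ and sum over $n\le k$, with $k=2^{j-1}+1$. By
exchangeability, (\ref{eq:residual}) and (\ref{eq:max}), a fresh probe
satisfies
\begin{equation}
\label{eq:span}
\E|(I-\Pi_{j-1})v'|^2\lesssim2^{-j}\Lambda^2+\Lambda J(w)
\qquad(1\le j\le j_*).
\end{equation}
This bound is immediate for $j=0$.

{\em Second moment.} The rank of $\Pi_j$ is at most $2^j$. Hence the
matrix with columns $\Pi_jz_i'$, $i\le2^j$, has operator norm
$\lesssim2^{j/2}$, except with negligible probability. Since
$|v_i'|\le2\Lambda\sqrt d$ always, we obtain
$\E\|\Xi_j\|^2\lesssim\E|(I-\Pi_{j-1})v'|^2+\Lambda^2/d$. Multiply by
$1/\nu_j\le2^{j+1}\le4d$, apply (\ref{eq:span}), and sum over $j$.
\end{proof}

\subsection{Choice of location and scale}

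We shall apply the sketch in a small neighborhood whose radius is drawn
from $d$ widely separated scales. The increments $J$ telescope across
the scales, which cancels the factor $d$ in Lemma~\ref{lem:sketch}. A
typical small neighborhood contains no kink, however, so its center must
be drawn in proportion to curvature. We do this by bisection along a
random ellipse. Bisection uses only function values, so descending
through all $d$ scales costs about as much as one gradient.

The next statement also takes advantage of curvature that is confined to
a rare set.

\begin{proposition}
\label{prop:curvature}
Let $u$ be convex and satisfy (\ref{eq:growth}) for a known $B$. Put
\[
h(x)=u(x)-|x|^2/2,\qquad\chi=\max\{h,0\},\qquad
\beta=\Pr(h(g)>-1)+1/d .
\]
With an expected number $\lesssim d$ of evaluations of $u$, one can
produce a random symmetric matrix $\hat H$ such that
$\|\E\hat H-\E[\chi(g)(gg^\top-I)]\|$ is negligible and
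$\E\|\hat H\|^2\lesssim\beta B^2$.
\end{proposition}

\begin{proof}
The function $U=|x|^2/2+\chi=\max\{u,|x|^2/2\}$ is convex, and
$\E U^*(tg)\le2Bt^2$ for $t\ge1$.

{\em Step 1: the estimator.} Draw $k$ uniformly from $\{1,\dots,d\}$,
and put $n=2^{Kk}$ and $\alpha=2\pi/n$. Define $r=r_k$ and
$\rho\in[1,2]$ by
\[
\rho\cos\alpha=\sqrt{1-r^2},\qquad\rho\sin\alpha=Kr .
\]
Then $r_1\le2^{-K}$, $r_{k+1}\le r_k/d$ and
$\rho(1-\cos\alpha)\le K^2r^2$. For $Y\in\R^d$, define the even convex
function
\[
w_Y(z)=\frac{U(Y+rz)+U(Y-rz)-2U(Y)}{2r^2}.
\]
Draw $g$ and $g'$. For $i$ modulo $n$, put
\[
x_i=g\cos i\alpha+g'\sin i\alpha,\qquad
z_i=g'\cos i\alpha-g\sin i\alpha,\qquad
Y_i=\sqrt{1-r^2}\,x_i .
\]
For each $i$, the vectors $x_i$ and $z_i$ are independent and standard
Gaussian, and $\rho x_{i\pm1}=Y_i\pm Krz_i$. Let
\[
\Delta_i=\frac{U(\rho x_{i+1})+U(\rho x_{i-1})-2U(\rho x_i)}{2r^2},
\qquad\Sigma=U^*(6g)+U^*(6g').
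\]
On $[0,2]$, the slope of $t\mapsto U(tx_i)$ is at most
$2U^*(3x_i)\le\Sigma$. Hence
\begin{equation}
\label{eq:circle}
0\le w_{Y_i}(Kz_i)\le\Delta_i+K^2\Sigma,\qquad\sum_i\Delta_i=0 .
\end{equation}
Put $\Omega=1+18K^4B$, $\omega_i=\Delta_i+\Omega$ and
$\mathcal G=\{\Sigma\le18K^2B\}$. By Lemma~\ref{lem:dilation},
$\E[1+\Sigma;\mathcal G^c]$ is negligible. On $\mathcal G$ we have
$\omega_i\ge1+w_{Y_i}(Kz_i)$.

The partial sums of the $\omega_i$ telescope, so each costs four
evaluations. On $\mathcal G$, bisection therefore draws an index $i$
with probability $\omega_i/(n\Omega)$ in $O(Kd)$ evaluations. Off
$\mathcal G$, it returns some index at the same cost. Set $Y=Y_i$ and
$z^{(1)}=z_i$, draw fresh Gaussian vectors $z^{(2)},\dots,z^{(K)}$, and
put
\[
e_l=1+w_Y(Kz^{(l)}),\qquad\bar e=\frac1K\sum_{l=1}^Ke_l .
\]
Run the sketch on $w_Y$ to obtain $\Xi$, and return
\[
\hat H=\frac{\Omega e_1}{\omega_i\bar e}\,X,\qquad
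X=(\Xi-I)\,\one\{h(Y)>-1\}\,\one\{\|\Xi\|\le d^4\bar e\}.
\]
If $\omega_i<e_1$, which is possible only off $\mathcal G$, return $0$
instead. Thus $\|\hat H\|\le2d^4\Omega$ always.

{\em Step 2: removing the weights.} Let $\E_0$ denote expectation when
$k$ is uniform, $Y\sim N(0,(1-r_k^2)I)$, and all the $z^{(l)}$ are
independent and standard Gaussian. On $\mathcal G$, the factor
$\Omega/\omega_i$ converts the law of $i$ into the uniform law. The
event $\mathcal G^c$ contributes negligibly under both laws. Under the
first, this follows from the bound on $\|\hat H\|$. Under the second, it
follows from $\|X\|\le2d^4\bar e$ and (\ref{eq:circle}), which shows
that the average of $e_1$ over $i$ is at most $1+K^2\Sigma$. Up to
negligible errors, we therefore have
\begin{equation}
\label{eq:unweight}
\E\hat H=\E_0\Big[\frac{e_1}{\bar e}X\Big]=\E_0X,\qquad
\E\|\hat H\|^2\le\Omega\,\E_0\Big[\frac{e_1}{\bar e^2}\|X\|^2\Big]
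=\Omega\,\E_0\frac{\|X\|^2}{\bar e}.
\end{equation}
The last equality in each chain uses the exchangeability of the $e_l$.

{\em Step 3: reduction to a Lipschitz function.} Fix $k$ and $Y$. Write
$w=w_Y$, and let $a$ and $\bar w$ be as in Lemma~\ref{lem:dilation}.
Call an error {\em small} if it is a negligible multiple of $1+\bar w$.
By (\ref{eq:circle}), $\E_0\bar w\le K^2\E\Sigma\le d^4$, so small
errors have negligible expectation.

Let $S=\{w\le a\}$ and let $|\cdot|_S$ be its gauge. Since
$\gamma(S/K)\ge1/2$, the set $S$ contains the ball of radius $K/2$, and
$\E|z|_S\le C/K\le1/2$. For the analysis only, define
\[
w^\flat(z)=\inf_y\{w(y)+2a|z-y|_S\}.
\]
Then $0\le w^\flat\le w$, and Lemma~\ref{lem:sketch} applies to
$w^\flat$ with $\Lambda=a$. A subgradient $\xi$ of $w$ at $z\in S/2$
satisfies $\xi\cdot y/2\le w(z+y/2)\le a$ for every $y\in S$. Hence
$w^\flat=w$ on $S/2$.

For $t\le t_1$, Gaussian integration by parts gives
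\[
\E\|M_t(w)-M_t(w^\flat)\|
\le d^2\,\E\big[(2d+|z|^2)\,w(z);\,w(2z)>a\big]
\le Cd^3\,\E[w(4z);\,w(4z)>a].
\]
The second inequality holds because $(2d+|z|^2)\gamma(z)$ is at most
$Cd$ times the density of $(1+1/d)z$, and $w$ increases along rays. By
Lemma~\ref{lem:dilation}, both $M_0(w)-M_0(w^\flat)$ and
$J(w)-J(w^\flat)$ are small.

Let $\Xi^\flat$ be the sketch of $w^\flat$ computed with the same
randomness. Consider the following two events:
\begin{itemize}
\item[(i)] some probe point lies outside $S/4$ or has norm greater than $d$;
\item[(ii)] $\bar e<a/K$.
\end{itemize}
The first has negligible probability by Lemma~\ref{lem:dilation}, and
the second has probability at most $2^{-K}$. If neither occurs, then
$\Xi=\Xi^\flat$ and $\|\Xi\|\le d^3a\le d^4\bar e$. The expectation of
$\bar e$ on their union is small, because (i) is independent of $\bar e$
and (ii) implies $\bar e\le a$. The expectation of $\|\Xi^\flat\|$ on
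their union is small by the Cauchy-Schwarz inequality.
Lemma~\ref{lem:sketch} now gives, up to small errors,
\begin{align}
\E_0[X\mid k,Y]&=\one\{h(Y)>-1\}\,(M_0(w_Y)-I),\label{eq:condmean}\\
\E_0[\|X\|^2/\bar e\mid k,Y]&\lesssim\one\{h(Y)>-1\}\,(d+\bar w)+dJ(w_Y).
\label{eq:condvar}
\end{align}

{\em Step 4: the mean.} We have
\[
M_0(w_Y)-I=\nabla^2P_{r^2}\chi(Y)=r^{-2}\,\E_z[\chi(Y+rz)(zz^\top-I)].
\]
The expectation of this matrix over $Y$ is $\E[\chi(g)(gg^\top-I)]$. If
$h(Y)\le-1$, then $\chi(Y+rz)\le|h(Y+rz)-h(Y)|^3$. The indicator in
(\ref{eq:condmean}) therefore changes the expectation by at most $d^Cr$,
which is negligible.

{\em Step 5: the second moment.} If $|t-1|\le K^2r_1^2$, the laws of
$tg$ and $g$ are within $1/d$ in total variation. Together with
(\ref{eq:radial}), this gives
\begin{equation}
\label{eq:rare}
\Pr(h(tg)>-1)\le\beta,\qquad\E[g\cdot\nabla\chi(tg)]\lesssim\beta B .
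\end{equation}
Now $\bar w=K^2d/2+r^{-2}(P_{K^2r^2}\chi(Y)-\chi(Y))$, and the second
term is nonnegative when $h(Y)\le-1$. For each $k$, (\ref{eq:rare})
therefore yields
\[
\E_0[d+\bar w;\,h(Y)>-1\mid k]
\le K^2d\beta+\frac{\E\chi(\rho g)-\E\chi(\sqrt{1-r^2}\,g)}{r^2}
\lesssim\beta B .
\]

It remains to bound $J$. The function
\[
\phi(r)=\E\,\Phi\big(\nabla^2P_{r^2}U(\sqrt{1-r^2}\,g)\big)
\]
is nonnegative and nonincreasing. The matrix $M_t(w_Y)$ is the average
of the two matrices $\nabla^2P_{(1-t)r^2}U(Y\pm rW_t)$. By convexity of
$\Phi$, we get $\E_0[J(w_Y)\mid k]\le\phi(r_k/d)-\phi(r_k)$. The
intervals $(r_k/d,r_k)$ are disjoint, so
\[
d\,\E_0J(w_Y)\le\sup_r\phi(r).
\]
On the open set $\{h<0\}$ we have $U=|x|^2/2$. The distributional
Hessian of $U$ is thus $\one\{h<0\}I$ plus a positive semidefinite
measure. The trace of this measure has Gaussian integral
$\E[g\cdot\nabla\chi(g)]+d\,\Pr(h(g)\ge0)\lesssim\beta B$. Since $\Phi$
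is subadditive, $\Phi(I)=1$ and $\Phi\le\tr$, we obtain
$\sup\phi\lesssim1+\beta B\le2\beta B$. Inserting these bounds into
(\ref{eq:condvar}) and (\ref{eq:unweight}) gives
$\E\|\hat H\|^2\lesssim\Omega\beta B\lesssim\beta B^2$.
\end{proof}

\section{Minimization}
\label{sec:minimization}

For $\theta\in\Theta$, let
\[
h(x)=\log\frac{q_\theta}{p}(m+Ax),\qquad
G(\theta)=\E h(g)=F(\theta)-\log Z .
\]
The function $h$ can be evaluated without knowing $Z$. Up to a known
constant it equals $f(m+Ax)-|x|^2/2$. The function $F$ is convex on
$\Theta$, with
\[
\nabla_mF=A^{-1}\E[h(g)g],\qquad
\nabla_AF=\sym\big(A^{-1}\E[h(g)(gg^\top-I)]\big).
\]

\subsection{Stochastic gradients}

We cut $h$ at height $\sqrt d$. The lower part is bounded above and is
handled through function values. The upper part is rare when $F$ is
small, and is handled by Proposition~\ref{prop:curvature}.

\begin{lemma}
\label{lem:oracle}
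Let $p\in\mathcal P$ and $\theta\in\Theta$. In (b) and (c), assume that
$1\le-\log Z\le Cd$.
\begin{itemize}
\item[(a)] With $\lesssim d^2/\varepsilon^2$ evaluations one can
estimate $G(\theta)$ within $\varepsilon/10$, except with negligible
probability.
\item[(b)] With $\lesssim d$ evaluations one can find
$s\in[G(\theta),2G(\theta)]$, except with negligible probability.
\item[(c)] Given such an $s$, with an expected number $\lesssim d$ of
evaluations one can produce estimates $\hat b$ of $\nabla_mF$ and
$\hat S$ of $\nabla_AF$ that have negligible bias and satisfy
\[
\E|\hat b|^2\lesssim\sqrt d\,s^2,\qquad
\E\|\hat S\|^2\lesssim d^{3/2}s+s^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By the proof of Lemma~\ref{lem:growth}, the even part of $f(m+Ax)$
satisfies (\ref{eq:growth}) with $B=Cd$. Hence $(h(g)+h(-g))/2$ has
variance $\lesssim d^2$. Take the median of $K$ sample means.

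(b) Since $\E e^{-h(g)}=Z\le1$, we have $\Pr(h(g)<-y)\le e^{-y}$. Also
$G\ge1$, so $\E|h(g)|\le3G$. By Lemma~\ref{lem:growth} and
(\ref{eq:radial}), $h(g)\lesssim d+G$ except with negligible
probability. Thus $\E h(g)^2\lesssim(d+G)G\le2dG^2$, and a median of
means again suffices.

(c) The factor $A^{-1}$ is bounded, so we may ignore it. Write
$h=h_0+\chi$ with $h_0=\min\{h,\sqrt d\}$. Then
$\E h_0(g)^2\le C\sqrt d\,s$. Average $d$ independent copies of
$h_0(g)g$ and of $h_0(g)(gg^\top-I)$. The two averages have second
moments $\lesssim\sqrt d\,s$ and $\lesssim d^{3/2}s$ respectively.

Next apply Proposition~\ref{prop:curvature} to $h-\sqrt d$, with
$B=C(d+s)$. Markov's inequality gives $\beta\le C\min\{1,s/\sqrt d\}$.
We obtain an estimate of $\E[\chi(g)(gg^\top-I)]$ with second moment
$\lesssim\beta B^2\lesssim d^{3/2}s+s^2$.

It remains to estimate $\E[\chi(g)g]=\E\nabla\chi(g)$. The
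distributional Laplacian of $h$ is at least $-d$. Integration by parts
and (\ref{eq:radial}) therefore give
\[
\E|\nabla\chi(g)|^2=\E[\nabla\chi(g)\cdot\nabla h(g)]
\le\E\big[\chi(g)\,(g\cdot\nabla h(g)+d)\big]\lesssim Bs .
\]
Draw $d$ Gaussian points, and let $n$ be the number at which
$h>\sqrt d$. Return $0$ if $n=0$. Otherwise, choose one of these $n$
points uniformly and return $n/d$ times the gradient of $h$ there. This
estimate is unbiased, and its second moment is at most
$\beta\,\E|\nabla\chi(g)|^2\lesssim\beta Bs\lesssim\sqrt d\,s^2$.
Computing the gradient by forward differences adds an error that is
negligible in mean square, as in Lemma~\ref{lem:sketch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to obtain the error $5\varepsilon(F_\star+1)$ for
$1/(5d)\le\varepsilon\le1/5$. The algorithm runs in stages, indexed by a
level $\ell$. The level starts at the least power of two exceeding
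$\kappa d+1$ and is halved until it reaches $1$. The first stage starts
at $(0,I)$, and each later stage starts at the output of the previous
one. Call a stage with starting point $\theta_1$ {\em valid} if
\[
\ell\ge F_\star+1\qquad\text{and}\qquad F(\theta_1)\le2\ell .
\]
The first stage is valid. We show that a valid stage returns a point
with $F\le F_\star+2\varepsilon\ell$, except with negligible
probability.

Parts (a) and (b) of Lemma~\ref{lem:oracle} will be called at most $d^4$
times. In the analysis we replace any failed call by a correct answer,
which alters the run with negligible probability.

At the start of a stage, estimate $G(\theta_1)$ by part (a), and
multiply $p$ by a known constant so that this estimate becomes $4\ell$.
In a valid stage we then have $\ell\le-\log Z\le5\ell$. Since
$-\log\det A$ is $\frac14$-strongly convex on $\Theta$,
\[
0\le F\Big(\frac{\theta_1+\theta_\star}2\Big)
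\le\frac{F(\theta_1)+F_\star}2-\frac{\|A_1-A_\star\|^2}{32}.
\]
Hence $\|A_1-A_\star\|^2\le48\ell$. We also have
$|m_1-m_\star|^2\le4d$.

Run $T$ steps of projected stochastic gradient descent on $\Theta$. At
$\theta_t$, obtain $s_t$, $\hat b_t$ and $\hat S_t$ from
Lemma~\ref{lem:oracle}, and move by
$-(\ell/s_t)(\lambda_1\hat b_t,\lambda_2\hat S_t)$ before projecting.
Since $s_t\ge\ell$ and $\ell\le Cd$, the rescaled estimates
$(\ell/s_t)\hat b_t$ and $(\ell/s_t)\hat S_t$ have second moments at
most some known $V_1\lesssim\sqrt d\,\ell^2$ and
$V_2\lesssim d^{3/2}\ell$. Telescoping the squared distances to
$\theta_\star$ in the usual way gives, up to a negligible error,
\[
\frac1T\sum_{t=1}^T\E\Big[\frac\ell{s_t}(F(\theta_t)-F_\star)\Big]
\le\frac{2d}{\lambda_1T}+\frac{\lambda_1V_1}2
+\frac{24\ell}{\lambda_2T}+\frac{\lambda_2V_2}2
\lesssim\ell\sqrt{\frac{d^{3/2}}T}
\]
for the best step sizes $\lambda_1$ and $\lambda_2$.

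Because $s_t\le2(F(\theta_t)-F_\star+6\ell)$, the bracket is at least
$\varepsilon\ell/14$ whenever $F(\theta_t)-F_\star\ge\varepsilon\ell$.
So for some $T\lesssim d^{3/2}/\varepsilon^2$, a uniformly chosen
iterate satisfies $F\le F_\star+\varepsilon\ell$ with probability at
least $1/2$. Repeat the run $K$ times and keep the best point according
to part (a). This proves the claim about a valid stage.

If $\ell/2\ge F_\star+1$, then $F_\star+2\varepsilon\ell\le\ell$, so the
next stage is valid too. Some valid stage therefore has
$\ell<2(F_\star+1)$. An invalid stage still returns a point of $\Theta$
at the same cost, if we skip any step with $s_t<1$. Finally, select the
best of all the stage outputs by part (a). Its error is at most
$5\varepsilon(F_\star+1)$.

The expected number of evaluations is $\lesssim d^{5/2}/\varepsilon^2$.
Stopping at $100$ times this bound adds at most $0.01$ to the failure
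probability.
\end{proof}

\subsection{Moments of nearly Gaussian targets}

For nearly Gaussian targets, one final round of VS removes the additive
error and estimates the moments of order up to two. Let $q_\star$ be the
unnormalized Gaussian with the same mass, mean and covariance as $p$.
Given points $x_1,\dots,x_N$ drawn independently from a window $\hat q$,
VS \cite{Roche} returns the function $\tilde q$, the exponential of a
quadratic polynomial, that minimizes
\[
L(q)=\frac1N\sum_{k=1}^N\frac1{\hat q(x_k)}
\Big[p\log\frac pq-p+q\Big](x_k).
\]

\begin{corollary}
There is $c_0>0$ with the following property. Let $p\in\mathcal P$
satisfy $F_\star\le c_0$ and $D(p\|q_\star)\le c_0Z$. Take for $\hat q$
the output of Theorem~\ref{thm:upper} with $\varepsilon=c_0$, and let
$N=\lceil Cd^2\rceil$. Then, with probability at least $0.9$,
\[
D(q_\star\|\tilde q)\le C\,D(p\|q_\star).
\]
\end{corollary}

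\begin{proof}
Normalize so that $Z=1$. Put $\delta=D(p\|q_\star)$ and
$R=\log(\tilde q/q_\star)$. By Pinsker's inequality we may assume that
$\hat q$ and $q_\star$ are within $0.01$ in total variation. The terms
of $L$ are nonnegative, so $L(\tilde q)\le L(q_\star)\le100\delta$ with
probability at least $0.99$. Since
$a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, it follows that
\[
\frac1N\sum_k\frac{q_\star(x_k)}{\hat q(x_k)}\,(e^{R(x_k)/2}-1)^2\le400\delta .
\]
Write $\|\cdot\|_j$ for the norm of $L^j(q_\star)$. By the
Carbery-Wright inequality \cite{CW}, every quadratic polynomial $R$
satisfies $q_\star(|R|\ge c\|R\|_2)\ge1/2$. Each set
$\{|R|\ge c\|R\|_2,\ q_\star\ge\hat q/2\}$ thus has $\hat q$-measure at
least $0.47$. These sets form a class of VC dimension $O(d^2)$, so with
probability at least $0.99$ every one of them contains at least $0.4N$
sample points. Hence $(1-e^{-c\|R\|_2/2})^2\le2000\delta$, which gives
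$\|R\|_2^2\le C\delta$ if $c_0$ is small. Finally, Gaussian
hypercontractivity gives $\|R\|_j\le j\|R\|_2$, and so
$D(q_\star\|\tilde q)=\int(e^R-1-R)\,q_\star\le C\|R\|_2^2$.
\end{proof}

\section{Hard targets}
\label{sec:lower}

We hide a precision matrix in the distribution of the facets of a random
polytope. The polytope has about $e^{\sqrt d/2}$ facets, as in Nazarov's
example for Gaussian surface area \cite{Nazarov}. At this size, meeting
a new facet is about as informative as learning one more coordinate of
an old one.

\subsection{Random polytopes}

Let $\Psi$ be the standard normal tail function, and put $t=d^{1/4}$ and
$M=\lceil d^2/\Psi(t)\rceil$. Then $\log M\le t^2/2+3\log d$. Let
$\Gamma$ be a symmetric matrix with
$\frac34I\preceq\Gamma\preceq\frac54I$, and write
$|x|_\Gamma=|\Gamma^{1/2}x|$ and $q_\Gamma=N(0,\Gamma^{-1})$. Note that
$q_\Gamma=q_\theta$ for some $\theta\in\Theta$. Draw independent
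standard Gaussian vectors $w_1,\dots,w_M$, put $u_j=\Gamma^{1/2}w_j$,
and define
\[
\sigma(x)=\max_{j\le M}|u_j\cdot x|,\qquad f(x)=\psi(\sigma(x)/t).
\]
Here $\psi(y)=y^2/2$ for $0\le y\le4\sqrt d$, and $\psi$ continues
linearly with slope $4\sqrt d$.

\begin{lemma}
\label{lem:polytope}
Except with probability $e^{-d}$, we have $\sigma(x)\ge t|x|_\Gamma$ for
all $x$. With probability at least $0.98$, the following statements also
hold, with $\Delta=C\sqrt d\log d$. The target $p=e^{-f}$ belongs to
$\mathcal P$, both $D(q_\Gamma\|\bar p)$ and $D(\bar p\|q_\Gamma)$ are
at most $\Delta+1$, and every probability density $q$ satisfies
\begin{equation}
\label{eq:affinity}
\int\sqrt{q\bar p}\le e^{\Delta/2}\Big(\int\sqrt{qq_\Gamma}+e^{-d}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By the $\epsilon$-net theorem \cite{BEHW}, the points $w_j$ meet every
half-space of Gaussian measure at least $\Psi(t)$, except with
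probability $2(2M)^{d+1}2^{-M\Psi(t)/2}\le e^{-d}$. This is the first
claim.

Since $\Psi(t+y)\le\Psi(t)e^{-ty}$ for $y\ge0$, a union bound gives
$\E(\sigma(x)-t|x|_\Gamma)_+\le C|x|_\Gamma(\log d)/t$ for each $x$. By
Markov's inequality, with probability at least $0.99$,
\begin{equation}
\label{eq:gap}
4\sqrt d\int\big(\sigma(x)/t-|x|_\Gamma\big)_+\,q_\Gamma(x)\,dx\le\Delta .
\end{equation}
Assume that both events hold, and let
$Z_\Gamma=\int e^{-|x|_\Gamma^2/2}dx$. By (\ref{eq:gap}) we have
$\int(f-|x|_\Gamma^2/2)\,q_\Gamma\le\Delta$, so Jensen's inequality
gives $Z\ge e^{-\Delta}Z_\Gamma$. On the other hand,
$f(x)\ge\psi(|x|_\Gamma)$, and in polar coordinates
\[
\int_{|x|_\Gamma>4\sqrt d}(1+|x|_\Gamma^2)\,e^{-\psi(|x|_\Gamma)}\,dx
\le e^{-2d}Z_\Gamma .
\]
Thus $Z\le2Z_\Gamma$ and
$\bar p\le e^\Delta e^{-\psi(|x|_\Gamma)}/Z_\Gamma$. These bounds give
the two divergence estimates and (\ref{eq:affinity}).

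Finally, $f$ is $1$-Lipschitz for the norm $4\sqrt d\,\sigma/t$. By
(\ref{eq:gap}) and $\Gamma\preceq\frac54I$, the Gaussian mean of this
norm is at most $\sqrt{5/4}\,(4d+\Delta)\le5d$. This gives the second
condition in (\ref{eq:class}). It also gives the first, because $f(0)=0$
and $\log Z\le\frac d2\log(2\pi e)$.
\end{proof}

\subsection{Information per evaluation}

We grant the algorithm a stronger oracle. At a point $x\ne0$, it returns
the least index $j$ that maximizes $|u_j\cdot x|$, together with the
exact value of $u_j\cdot x$. We say that $j$ {\em wins} the query.

The answers constrain each $u_j$ separately. Product structures of this
kind are used in \cite{RV,Kerger}, and an information bound for adaptive
queries is central to \cite{LPST}. We work with the trace of the Fisher
information, as Barnes, Han and \"Ozg\"ur \cite{BHO} do for estimation
under communication constraints.

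\begin{proposition}
\label{prop:fisher}
For a deterministic algorithm that makes $N\le d^3$ queries, let
$P_\Gamma$ be the density of the transcript $\mathcal T$. Then, for
every $\Gamma$ as above,
\[
\E\|\nabla_\Gamma\log P_\Gamma(\mathcal T)\|^2\le CNd\log d .
\]
\end{proposition}

\begin{proof}
{\em The likelihood.} Let $E_j$ be the span of the queries won by $j$,
and let $k_j=\dim E_j$. When a query enlarges $E_j$, we record the
winner and the coordinate $\xi$ of $u_j$ along the new Gram-Schmidt unit
vector. Otherwise the value is already determined, and we record only
the winner. Densities are taken with respect to counting measure for the
winners and Lebesgue measure for the coordinates.

A transcript fixes the projection of $u_j$ on $E_j$, and confines $u_j$
to a subset $S_j$ of the resulting affine space. Let $e^{-L_j}$ be the
integral over $S_j$ of the $N(0,\Gamma)$ density, with respect to
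Lebesgue measure on that space. Induction on the queries, using Fubini's
theorem, shows that
\[
P_\Gamma(\mathcal T)=\prod_je^{-L_j}
\]
and that the $u_j$ are independent given $\mathcal T$. The sets $S_j$ do
not depend on $\Gamma$. Hence
\[
\nabla_\Gamma\log P_\Gamma=\tfrac12\,\Gamma^{-1/2}\Big(\sum_jX_j\Big)\Gamma^{-1/2},
\qquad X_j=\E[w_jw_j^\top-I\mid\mathcal T].
\]
For $i\ne j$, conditional independence gives
$\E\langle X_i,X_j\rangle=\E\langle w_iw_i^\top-I,\,w_jw_j^\top-I\rangle=0$.
It therefore suffices to bound $\sum_j\E\|X_j\|^2$.

{\em One facet.} Write $w_j=y_j+w_j'$, where $y_j$ is the projection on
$\Gamma^{1/2}E_j$. Given $\mathcal T$, the vector $y_j$ is fixed, and
$w_j'$ is a standard Gaussian vector of the orthogonal complement,
conditioned on an event of some probability $e^{-a_j}$. Since
$\Gamma\succeq\frac34I$,
\begin{equation}
\label{eq:L}
L_j\ge k_j/2+|y_j|^2/2+a_j .
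\end{equation}
For a standard Gaussian vector $w$ and an event $S$ of probability
$e^{-a}$, we have
\[
|\E[w\mid S]|\le\sqrt{2a},\qquad
\|\E[ww^\top-I\mid S]\|\le C(\sqrt a+a).
\]
Both bounds follow from Jensen's inequality. The second uses
$\log\E e^{\lambda(w^\top Qw-\tr Q)}\le2\lambda^2$ for symmetric $Q$
with $\|Q\|=1$ and $|\lambda|\le1/4$. With (\ref{eq:L}), they give
$\|X_j\|\le C(\sqrt{L_j}+L_j)$.

We also have $\|X_j\|\le5d+\E[(|w_j|^2-4d)_+\mid\mathcal T]$, and
$M\,\E(|g|^2-4d)_+^2\le1$. Let $b_j=t^2/2$ if $j$ wins some query, and
$b_j=0$ otherwise. Then
\begin{equation}
\label{eq:sumX}
\sum_j\E\|X_j\|^2\le C+C\,\E\sum_j\min\{L_j+L_j^2,\,d^2\}
\le CNt^4+Cd\,\E\sum_j(L_j-b_j)_+ .
\end{equation}

{\em All facets.} Define a sub-probability density $Q$ on transcripts as
follows. At each query, every earlier winner has probability $1/(2N)$
and every other index has probability $1/(2M)$. A recorded coordinate
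has the standard Cauchy density. Let $n$ be the number of distinct
winners. Since $\xi^2\le\max_j|u_j|^2$ and $\E\max_j|u_j|^2\le Cd$,
Gibbs' inequality gives
\[
\E\sum_jL_j=-\E\log P_\Gamma\le-\E\log Q\le(\E n)\log M+CN\log d .
\]
As $\log M\le t^2/2+3\log d$, it follows that
$\E\sum_j(L_j-b_j)\le CN\log d$.

On the first event of Lemma~\ref{lem:polytope}, every winner has
$|y_j|\ge t$. By (\ref{eq:L}), we then have $L_j\ge b_j$ for all $j$.
Off this event, $\sum_j(b_j-L_j)_+\le Nt^2$. Hence
$\E\sum_j(L_j-b_j)_+\le CN\log d$. Substitute this in (\ref{eq:sumX})
and recall that $t^4=d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the internal randomness of the algorithm. Put
$\tau^2=c_1d/(N\log d)$ for a small constant $c_1$. Draw
$\Gamma=I+\tau W$, where $W$ is a standard Gaussian vector in the space
of symmetric matrices, conditioned on $\|\tau W\|_{\rm op}\le1/4$. This
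space has dimension $n'=d(d+1)/2$. Since $\tau^2\le c_1/d$, the
conditioning event has probability at least $1/2$.

The prior is a Gaussian restricted to a convex set, so it satisfies the
logarithmic Sobolev inequality with constant $\tau^2$. As in
\cite{ALPC}, we apply this inequality to the posterior and average. By
Proposition~\ref{prop:fisher}, the mutual information satisfies
\[
I(\Gamma;\mathcal T)\le\frac{\tau^2}2\,
\E\|\nabla_\Gamma\log P_\Gamma(\mathcal T)\|^2\le Cc_1d^2 .
\]
Every ball of radius $\tau\sqrt{n'}/10$ has prior mass at most
$2(\sqrt e/10)^{n'}\le e^{-n'}$. If $c_1$ is small, Fano's inequality
shows that every estimator $\hat\Gamma$ satisfies
$\|\hat\Gamma-\Gamma\|\ge\tau d/15$ with probability at least $0.99$.

For positive definite matrices, let
\[
S(X,Y)=\log\det\frac{X+Y}2-\frac12\log\det(XY).
\]
Sra \cite{Sra} proved that $\sqrt S$ is a metric. Let $\hat P$ be the
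precision matrix of $\hat q$, and let $\hat\Gamma$ minimize
$S(\hat P,\cdot)$ over the support of the prior. The formula for the
affinity of two Gaussians, the triangle inequality and the strong
concavity of $\log\det$ give, with probability at least $0.99$,
\[
-2\log\int\sqrt{\hat qq_\Gamma}\ \ge\ S(\hat P,\Gamma)\ \ge\
\tfrac14S(\hat\Gamma,\Gamma)\ \ge\ \tfrac1{128}\|\hat\Gamma-\Gamma\|^2
\ \ge\ c\tau^2d^2 .
\]
Both $D(\hat q\|\bar p)$ and $D(\bar p\|\hat q)$ are at least
$-2\log\int\sqrt{\hat q\bar p}$. Since $\tau^2d^2\le d$, inequality
(\ref{eq:affinity}) bounds both from below by $c\tau^2d^2-\Delta-2$.

This bound and the conclusions of Lemma~\ref{lem:polytope} hold together
with probability at least $0.97$. Averaging over the internal randomness
of the algorithm, we find a fixed target with the required properties.
\end{proof}

\section{Conclusion}

Recovering a Gaussian takes about $d^2$ evaluations. Starting from a
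rough window, competing with the best Gaussian approximation to a
log-concave target takes about $d^{5/2}$. No choice of evaluation points
and no modification of VS can close this gap.

The result has three limits. First, the algorithm probes the target at
distances as small as $d^{-O(d)}$ and relies on exact arithmetic. It
settles the number of evaluations, but it is not a practical method.
Second, the cost of finding a window that satisfies (\ref{eq:class}) is
not counted. Third, for the inclusive divergence we have proved the
lower bound, but the upper bound only for nearly Gaussian targets.
Whether $d^{5/2}$ evaluations give a constant factor for that divergence
on all of $\mathcal P$ remains open.

\end{document}
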